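# Provable Gaussian Fluctuations of the Prediction Risk in High Dimensional Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the limiting distribution of the prediction risk of convex empirical risk minimizers with Gaussian features, when the sample size and the dimension grow proportionally. We show that Gordon's auxiliary problem determines the law of the whole optimizer in total variation. A central limit theorem follows for the Lasso, logistic regression and support vector machines, whenever the usual fixed point equations have a positive solution. Its variance is that of the auxiliary problem minus an explicit rank-one term.

## 1 Introduction

Exact asymptotics describe a high dimensional estimator by a few scalar equations. Bayati & Montanari (2012) obtain such equations for the Lasso, and Donoho & Montanari (2016) for robust regression. Sur & Candès (2019) treat logistic regression, and Deng et al. (2022) treat maximum margin classification. In each case the prediction risk converges to a computable constant. These results do not say how the risk of a trained model is distributed around that constant. To our knowledge, this question has been answered only for estimators with a closed form.

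The standard tool is the convex Gaussian min-max theorem, which replaces the data matrix by two Gaussian vectors. It compares optimal values, so it controls the optimizer only through events that change the value noticeably. Typical fluctuations do not. Moreover, the auxiliary problem has the wrong fluctuations: for least squares it overstates the variance of the risk more than threefold.

We compare the laws of the optimizers directly. The main findings are:

- Under strong convexity and concavity, the saddle points of Gordon's two processes have the same law up to an exponentially small error (Theorem 4.1).
- The law of the estimator is close in total variation to a fixed signed mixture of laws of auxiliary solutions (Theorem 4.2). Only one side needs strong convexity, and separability is not required.
- The prediction risk satisfies a central limit theorem at rate $n^{-1/2}$, with explicit centering and variance (Theorem 4.3). All debiased coordinates are jointly Gaussian over rectangles (Theorem 4.4).

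## 2 Related work

**Exact Asymptotics** The comparison inequality is due to Gordon (1985). Stojnic (2013) and Thrampoulidis et al. (2015) show that it is tight to first order for convex problems. Miolane & Montanari (2021) and Celentano et al. (2023) give non-asymptotic versions for the Lasso. These yield concentration of the risk, but no limit law.

**Fluctuations** Li et al. (2020) prove central limit theorems for the risk of minimum norm least squares by random matrix methods. Bellec & Zhang (2023) obtain normality of a debiased linear functional. Louart (2026) does so for a linear functional of a smooth M-estimator with a quadratic penalty, allowing non-Gaussian data. Goldstein et al. (2017) describe the Gaussian window of conic phase transitions.

**Kac–Rice Formulas** Asgari et al. (2025) apply these formulas to empirical risk minimization at exponential precision. Zhou (2014) derives a density for the Lasso from its optimality conditions. Our determinant identity is a relative of the fact that the expected Euler characteristic of a Gaussian excursion set depends only on the induced metric (Adler & Taylor, 2007). We also recall a Gordon-type comparison for training dynamics by Panahi (2026).

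Section 3 sets up the problem, Section 4 states the results, and Section 5 gives examples. The proofs are in the appendix.

## 3 Preliminaries

### 3.1 Data, estimator and risk

The rows $x_1,\dots,x_n$ of $X$ are independent $N(0,I_p)$ vectors. Fix $\beta\in\mathbb R^p$ with $|\beta|^2=n$ and put $s_i=x_i^\top\beta/\sqrt n$. Each label $y_i$ is drawn independently from a fixed conditional law given $s_i$. The estimator is
$$\hat\theta\in\arg\min_\theta\ \sum_{i=1}^n\ell\big(y_i,x_i^\top\theta/\sqrt n\big)+\sum_{j=1}^p\rho(\theta_j).\tag{1}$$
Let $\hat m=\beta^\top\hat\theta/n$ and $\hat r=|\hat\theta-\hat m\beta|/\sqrt n$. For a test loss $\mathsf e$, the prediction risk given the training data is $R(\hat m,\hat r)$, where
$$R(m,r)=\mathbb E\,\mathsf e(y,ms+rg)$$
and $g\sim N(0,1)$ is independent of $(s,y)$.

### 3.2 Primary and auxiliary problems

Let $f_1$ on $\mathbb R^p$ and $f_2$ on $\mathbb R^{p'}$ be closed and proper, with $f_i-\mu_i|\cdot|^2/2$ convex. Here $\mu_1,\mu_2\ge0$ are not both zero. Let $A$ be a deterministic matrix, and let $P,Q$ be orthogonal projections on the two spaces. Take independent standard Gaussian elements $G=QGP$, $g=Qg$ and $h=Ph$. For $t\in[0,1]$ and $z\in\mathbb R$, define
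$$F_{t,z}(\theta,u)=f_1(\theta)-f_2(u)+u^\top A\theta+n^{-1/2}N(\theta,u),$$
$$N=\sqrt{1-t}\,u^\top G\theta+\sqrt t\,\big(|P\theta|\,g^\top u+|Qu|\,h^\top\theta\big)+z|P\theta||Qu|.$$
The *primary problem* is $\min_\theta\max_uF_{0,0}$. The *auxiliary problem with shift $z$* uses $F_{1,z}$.

Conditionally on the $(s_i,y_i)$, problem (1) is the primary problem with
$$f_1=\sum_j\rho(\theta_j),\quad f_2=\sum_i\ell^*(y_i,u_i),\quad A=\frac{s\beta^\top}n,\quad P=I-\frac{\beta\beta^\top}n,\quad Q=I,\tag{2}$$
where $\ell^*$ is the convex conjugate and $G=XP$. We allow a general $Q$ so that the setting is symmetric under exchanging $\theta$ with $u$ and negating $F$.

A *state* is a tuple $\xi=(\theta,v_1,u,v_2)$ with $v_1\in\partial f_1(\theta)$ and $v_2\in\partial f_2(u)$. Write $x=(\theta,u)$, $r=|P\theta|/\sqrt n$ and $q=|Qu|/\sqrt n$. A state with $r,q>0$ is a *solution* if
$$\Phi_{t,z}(\xi):=\big(v_1+A^\top u+n^{-1/2}\nabla_\theta N,\ \ v_2-A\theta-n^{-1/2}\nabla_uN\big)=0.$$
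Let $e_1,e_2$ be the unit vectors along $P\theta,Qu$, and set
$$\alpha_1=\sqrt t\,g^\top e_2+z,\qquad \alpha_2=\sqrt t\,h^\top e_1+z,$$
$$\lambda_1=\mu_1+\frac{q\,\alpha_1}{r\sqrt n},\qquad \lambda_2=\mu_2-\frac{r\,\alpha_2}{q\sqrt n}.$$
A solution is *regular* if $\lambda_1,\lambda_2>0$. At $t=z=0$, every zero of $\Phi$ counts as a regular solution.

By Lemma A.1, an isolated regular solution is the only regular one. Let $\Lambda_{t,z}(B)$ be the probability that it exists and lies in $B$. For measures, $\|\cdot\|$ is the total variation norm.

## 4 Main Results

There are two obstacles. First, $F_{t,z}$ is not convex–concave, so solutions could appear or disappear as $t$ varies. We show that the density of the regular solution solves a heat equation in $(t,z)$, up to a negligible flux near $\lambda_1\lambda_2=0$. Second, the estimator is an initial value of this equation, while the tractable problem is its terminal value. Recovering the estimator therefore requires a deconvolution, together with continuity of $\Lambda_{0,z}$ in total variation.

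### 4.1 Assumptions and further notation

Fix $K>1$ and assume $p,p'\le Kn$. Let $\mathcal K=\{\xi:1/K<r/q<K\}$. For a sequence of problems as in Section 3.2 and open sets $\Omega_n\subset\mathcal K$, we use:

- **(A1)** With probability tending to one, every $\xi\in\Omega_n$ satisfies $|x'-x|\le K|\Phi_{0,0}(\xi')-\Phi_{0,0}(\xi)|$ for all states $\xi'$ close enough to $\xi$.
- **(A2)** With probability tending to one, $F_{1,z}$ has an isolated solution in $\Omega_n$ with $\lambda_1,\lambda_2>1/K$.

Condition (A1) is automatic if $\mu_1,\mu_2\ge1/K$.

For problem (1) we use:

- **(B1)** $p/n\to\gamma\in(0,\infty)$. The empirical law $\pi_n$ of the entries of $\beta$ has bounded sixth moments and converges weakly to $\pi$.
- **(B2)** $\rho$ and $\ell(y,\cdot)$ are closed, proper and convex, and their proximal maps are $C^1$ outside finite sets. Either $\rho$ is strongly convex, or $\ell(y,\cdot)$ has a Lipschitz derivative uniformly in $y$.

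Inside scalar expectations, $\beta\sim\pi$ and $g,h\sim N(0,1)$ are independent of each other and of $(s,y)$. For $\omega=(m,r,q,a,b,\nu)$ with $a,b>0$, define $U$ and $\Theta$ by
$$ms+rg-bU\in\partial\ell^*(y,U),\qquad \nu\beta-qh-a\Theta\in\partial\rho(\Theta).\tag{3}$$
Put
$$S_0=\big(\nu-am,\ -ar,\ bq,\ -\tfrac12(m^2+r^2),\ \tfrac12q^2,\ m\big),$$
$$S_1=\big(sU,\ gU,\ 0,\ 0,\ -\tfrac12U^2,\ 0\big),$$
$$S_2=\big(-qh\beta,\ 0,\ h(\Theta-m\beta),\ \tfrac12\Theta^2,\ 0,\ -\beta\Theta\big),$$
and $\Gamma(\omega)=S_0+\mathbb ES_1+\gamma\,\mathbb ES_2$. The system $\Gamma=0$ is the usual set of first order fixed point equations.

- **(B3)** $\Gamma(\omega_*)=0$ for some $\omega_*$ with $r,q,a,b>0$ and $\mathbb EU^4<\infty$.

### 4.2 Law of the optimizer

**Theorem 4.1.** Suppose $\mu_1,\mu_2\ge1/K$, and let $Z\sim N(0,1)$. Then, as measures on $\mathcal K$,
$$\|\Lambda_{1,0}-\mathbb E\,\Lambda_{0,Z}\|\le Ce^{-n/C},$$
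where $C$ depends only on $K$.

The term $Z|P\theta||Qu|$ is invisible at first order, but it contributes to the fluctuations. The next theorem removes it.

**Theorem 4.2.** For each $\varepsilon\in(0,1)$ there are finitely many reals $c_k,z_k$, depending only on $\varepsilon$, such that
$$\Big|\sum_kc_ke^{i\tau z_k-\tau^2/2}-1\Big|\le\varepsilon(1+|\tau|)\quad\text{for all }\tau\in\mathbb R,\tag{4}$$
and the following holds. If $\mu_2\ge1/K$, (A1) holds, and (A2) holds at each $z_k$, then
$$\limsup_{n\to\infty}\Big\|\Lambda_{0,0}-\sum_kc_k\Lambda_{1,z_k}\Big\|\le C(K)\sqrt\varepsilon.$$
If instead $\mu_1\ge1/K$, the same holds with $-z_k$ in place of $z_k$.

**Remark 4.1.** The theorem applies to every measurable statistic of the state. In particular, suppose (A2) holds at every shift. Then any event that is negligible for each shifted auxiliary problem is negligible for the estimator, with no gap in objective value required.

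### 4.3 Fluctuations of the risk

Let $H=D\Gamma(\omega_*)$ and $d=(0,q,r,0,0,0)^\top$. With all quantities evaluated at $\omega_*$, define
$$V=\operatorname{Cov}(S_1)+\gamma\,\mathbb E\operatorname{Cov}(S_2\mid\beta)-dd^\top.\tag{5}$$

**Theorem 4.3.** Suppose (B1)–(B3) hold. Then $H$ is invertible, and the fixed point equations with $(p/n,\pi_n)$ in place of $(\gamma,\pi)$ have a locally unique solution $\omega_n\to\omega_*$. With probability tending to one, (1) has a unique minimizer, and
$$\sqrt n\,(\hat m-m_n,\ \hat r-r_n)\xrightarrow{d}N(0,\Sigma),$$
where $\Sigma$ is the upper left $2\times2$ block of $H^{-1}VH^{-\top}$. If $R$ is $C^1$ near $(m_*,r_*)$, then
$$\sqrt n\,\big(R(\hat m,\hat r)-R(m_n,r_n)\big)\xrightarrow{d}N(0,\sigma_R^2),\qquad\sigma_R^2=\nabla R^\top\Sigma\,\nabla R.$$
Hence, when $\sigma_R>0$, the interval $R(m_n,r_n)\pm Z_{\alpha/2}\sigma_R/\sqrt n$ contains the risk with probability tending to $1-\alpha$. Here $Z_{\alpha/2}$ is the upper normal quantile.

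**Theorem 4.4.** Under (B1)–(B3), let $\hat u$ be the dual solution and
$$\hat h=\big(\nu_n\beta-a_n\hat\theta+X^\top\hat u/\sqrt n\big)/q_n.$$
Then $\sup_B|\mathbb P(\hat h\in B)-N(0,I_p)(B)|\to0$, where $B$ ranges over axis-parallel rectangles in $\mathbb R^p$.

**Remark 4.2.** Assumption (B2) includes squared, Huber and logistic losses with an $\ell_1$ penalty or with none. It also includes hinge, quantile and hard margin losses with a ridge penalty. It excludes problems that are piecewise linear on both sides, such as basis pursuit. The proofs use Gaussianity of the features throughout.

## 5 Examples

The first two examples check (5) against exact finite-sample laws.

**Example 1 (least squares).** Take squared loss, $\rho=0$, $\gamma<1$, and $y\sim N(0,\sigma^2)$ independent of $s$. Then $r^2=\sigma^2\gamma/(1-\gamma)$ and $a=1-\gamma$. The row of $H^{-1}$ belonging to $r$ is
$$\big(0,\ a^{-2},\ 0,\ -(ra)^{-1},\ \gamma(ra^3)^{-1},\ 0\big).$$
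The three terms of (5) give
$$\Sigma_{22}=\frac{\sigma^2}{(1-\gamma)^3}\Big\{\Big(1-\frac\gamma2\Big)+\frac12-1\Big\}.$$
The squared-error risk therefore has limiting variance $4r^2\Sigma_{22}=2\sigma^4\gamma/(1-\gamma)^3$. This agrees with the exact law $\sigma^2\chi^2_p/\chi^2_{n-p+1}$ of the excess risk. Omitting $dd^\top$ would multiply the answer by $(3-\gamma)/(1-\gamma)$.

**Example 2 (interpolation).** Take $y=s$, $\gamma>1$, $\rho(\theta)=\theta^2/2$, and the loss that forces an exact fit. The three terms give
$$\Sigma_{11}=2\gamma^{-2}+2\gamma^{-3}-4\gamma^{-3}=2(\gamma-1)/\gamma^3.$$
This agrees with $\hat m\sim\mathrm{Beta}(n/2,(p-n)/2)$, and with the noiseless case of Li et al. (2020).

**Example 3 (Lasso).** Let $y=m_0s+\epsilon$, where the noise is independent and centered, with variance $\sigma^2>0$ and a finite fourth moment. Take squared loss and $\rho=\lambda|\cdot|$ with $\lambda>0$. Then $\Gamma=0$ reduces to $\nu=am_0$, $b=1/a-1$ and
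$$(q/a)^2=\sigma^2+\gamma\,\mathbb E(\Theta-m_0\beta)^2,\qquad a=1-\gamma\,\mathbb P(\Theta\ne0).$$
These equations have a solution with $a,q>0$ (Bayati & Montanari, 2012; Miolane & Montanari, 2021). Since $\Theta$ depends nontrivially on $h$, also $b,r>0$. So (B3) holds for every $\gamma$ and $\lambda$. Here $-\hat h$ is the standardized error of the debiased Lasso.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension. Preprint, 2025.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- P. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.
- M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.
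- V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 2017.
- Z. Deng, A. Kammoun and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. *Inf. Inference*, 2022.
- D. Donoho and A. Montanari. High dimensional robust M-estimation. *Probab. Theory Relat. Fields*, 2016.
- L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes. *Ann. Appl. Probab.*, 2017.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Z. Li, C. Xie and Q. Wang. Provable more data hurt in high dimensional least squares estimator. arXiv:2008.06296, 2020.
- C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
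- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- L. Miolane and A. Montanari. The distribution of the Lasso. *Ann. Statist.*, 2021.
- A. Panahi. A Gaussian comparison theorem for training dynamics in machine learning. Preprint, 2026 (cited from memory).
- M. Stojnic. A framework to characterize performance of LASSO algorithms. Preprint, 2013.
- P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *JASA*, 2014.

## A Proof of Theorem 4.1

Following Minty (1962), identify a state with the vector
$$\xi=(\theta+v_1-\mu_1\theta,\ u+v_2-\mu_2u)\in\mathbb R^{p+p'}.$$
Then $x(\xi)$ is a proximal map. Its derivative $J$ exists almost everywhere and is symmetric, with $0\preceq J\preceq I$.

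Let $\Pi_1=P-e_1e_1^\top$, $\Pi_2=Q-e_2e_2^\top$ and
$$M=\sqrt{1-t}\,G+\sqrt t\,(ge_1^\top+e_2h^\top)+ze_2e_1^\top.$$
Differentiation gives $\nabla_\theta N=M^\top u$ and $\nabla_uN=M\theta$. The mixed Hessian of $N$ is $M$, and its diagonal blocks are $\alpha_1(q/r)\Pi_1$ and $\alpha_2(r/q)\Pi_2$. With $B=A+M/\sqrt n$, we get
$$D\Phi=I-J+\mathcal HJ,\qquad \mathcal H=\begin{pmatrix}\mu_1(I-\Pi_1)+\lambda_1\Pi_1&B^\top\\-B&\mu_2(I-\Pi_2)+\lambda_2\Pi_2\end{pmatrix}.\tag{6}$$
Write $\mathcal D=\det D\Phi$. Decompose
$$M=M_0+k_2e_1^\top+e_2k_1^\top+k_0e_2e_1^\top,\qquad M_0=\Pi_2M\Pi_1,\quad k_i=\Pi_ik_i\ \ (i=1,2).$$
The value $\Phi(\xi)$ depends on the randomness only through $(k_0,k_1,k_2)$.

For fixed $\xi$, the four blocks $M_0$, $k_1$, $k_2$ and $(k_0,\alpha_1,\alpha_2)$ are independent and Gaussian. The coordinates of $M_0$ have variance $1-t$, and $k_1,k_2$ are standard. Moreover,
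$$(k_0,\alpha_1,\alpha_2)\sim N\left(z\mathbf 1,\ \begin{pmatrix}1+t&t&t\\t&t&0\\t&0&t\end{pmatrix}\right).\tag{7}$$

**Lemma A.1.** An isolated regular solution is the only regular solution. If a linear term tending to zero is added to $F$, the perturbed problem has regular solutions converging to it.

*Proof.* At $t=z=0$ the solutions form a convex set, which gives uniqueness. Otherwise assume by symmetry that $\mu_2>0$, and let $(\theta,u)$ be regular.

Up to an affine term, $F(\theta',u)$ equals $f_1(\theta')+q\alpha_1|P\theta'|$. This is convex if $\alpha_1\ge0$. If $\alpha_1<0$, replacing $|P\theta'|$ by $(|P\theta'|^2+|P\theta|^2)/(2|P\theta|)$ gives a $\lambda_1$-strongly convex minorant, tangent at $\theta$. So $\theta$ minimizes $F(\cdot,u)$, and does so uniquely if $\mu_1>0$. Likewise, $u$ is the unique maximizer of $F(\theta,\cdot)$.

Regular solutions are thus saddle points. Since saddle points are interchangeable, a second one has the form $(\theta',u)$, which forces $\mu_1=0$ and $\alpha_1>0$. The convex function $F(\cdot,u)$ is then constant on $[\theta,\theta']$, so $|P\cdot|$ is affine there. Hence $F(\cdot,u'')$ is convex on this segment for every $u''$. The whole segment consists of saddle points, contradicting isolation.

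By (6), $F$ is convex–concave on a small closed product of balls around $x$. The saddle points of this restriction form a convex set, which equals $\{x\}$ by isolation. Saddle points of the perturbed restriction exist and converge to $x$ by compactness. They are eventually interior and regular. ∎

We now replace $\Phi=0$ by $\Phi=\eta e$, where $\eta>0$ and $e$ is an independent standard Gaussian vector. This adds a linear term to $F$. Let $p_\eta$ be the density of $\eta e$, and let $\Lambda^\eta_{t,z}$ be the resulting law.

The map $\Phi$ is locally Lipschitz on $\{r,q>0\}$. By the area formula, almost surely every solution has an invertible derivative and is therefore isolated. So there is at most one regular solution, and for every measurable $f\ge0$,
$$\mathbb E\big[f(\xi,G,g,h);\ \text{a regular solution }\xi\text{ exists}\big]=\int\mathbb E\big[f\,p_\eta(\Phi(\xi))\,|\mathcal D|\,\mathbf 1_{\rm regular}\big]\,d\xi.\tag{8}$$
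Both sides are restricted to $r,q>0$. For $f=1$ the integral is at most one.

**Lemma A.2.** The determinant $\mathcal D$ is a polynomial in $(\lambda_1,\lambda_2)$ with nonnegative coefficients and degree at most $p+p'$. With $\Delta_{M_0}$ the Laplacian in $M_0$,
$$\tfrac12\Delta_{M_0}\mathcal D=n^{-1}\partial_{\lambda_1}\partial_{\lambda_2}\mathcal D.$$

*Proof.* By continuity we may take $J$ invertible, so that $\mathcal D=\det J\cdot\det(J^{-1}-I+\mathcal H)$. Use an orthonormal basis adapted to $\Pi_1$ and $\Pi_2$. The coefficients are $\det J$ times sums of principal minors of the second matrix at $\lambda_1=\lambda_2=0$. That matrix has positive semidefinite symmetric part, so these minors are nonnegative.

The coordinate $(M_0)_{ij}$ occurs in two transposed positions, with factors $n^{-1/2}$ and $-n^{-1/2}$. The coefficient of its square is $1/n$ times the principal minor omitting both indices. The sum of these minors over $(i,j)$ is the mixed derivative in $\lambda_1,\lambda_2$. ∎

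**Lemma A.3.** Let $t,y>0$ and $z\in\mathbb R$. The probability of a regular solution with $g^\top e_2\le-y$ is at most $e^{-y^2/2}$. The same bound holds for $h^\top e_1\ge y$.

*Proof.* In (8), fix $\xi$ and replace $(g,z)$ by $(g+ye_2,\ z-\sqrt t\,y)$. This preserves $M$ and $\lambda_1$ and increases $\lambda_2$. By Lemma A.2, the factor $\mathcal D\,\mathbf 1_{\rm regular}$ does not decrease. On the given event, the old Gaussian density is at most $e^{-y^2/2}$ times the new one. The integral at the new shift is at most one. For the second claim, use $(h-ye_1,\ z+\sqrt t\,y)$. ∎

Let $\mathcal E$ be any condition on $(\xi,k_2)$ that implies $\xi\in\mathcal K$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$w_{t,z}(\xi)=\mathbb E\big[\mathbf 1_{\mathcal E}\,p_\eta(\Phi)\,\chi(n\lambda_1)\chi(n\lambda_2)\,\mathcal D\big].$$
This is the density of a measure dominated by $\Lambda^\eta_{t,z}$. Let $\delta(t,z)$ be the probability of a regular solution satisfying $\mathcal E$ and $\min(\lambda_1,\lambda_2)\le2/n$.

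**Lemma A.4.** For $0<t<1$, we have $\|(\partial_t-\tfrac12\partial_z^2)w_{t,z}\|_1\le Cn^2\delta(t,z)$.

*Proof.* Fix $\xi$. The $t$-derivative of the covariance in (7) is $\mathbf 1\mathbf 1^\top$ with the two $(\alpha_1,\alpha_2)$ entries removed. By Gaussian integration by parts, $\partial_t-\frac12\partial_z^2$ acts inside the expectation as
$$-\partial_{\alpha_1}\partial_{\alpha_2}-\tfrac12\Delta_{M_0}=n^{-1}\partial_{\lambda_1}\partial_{\lambda_2}-\tfrac12\Delta_{M_0}.$$
This operator annihilates $\mathcal D$ and commutes with multiplication by $\mathbf 1_{\mathcal E}\,p_\eta(\Phi)$. Each remaining term contains a derivative of $\chi$, so it is supported on $1/n\le\min(\lambda_1,\lambda_2)\le2/n$.

On that set, Lemma A.2 gives $0\le\partial_{\lambda_i}\mathcal D\le Cn^2\mathcal D$. The remaining terms are therefore at most $Cn^2\,\mathbf 1_{\mathcal E}\,p_\eta(\Phi)\mathcal D$ in absolute value. Integrate in $\xi$ and apply (8). ∎

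Let $\phi_s$ be the $N(0,s)$ density. Duhamel's formula at fixed $\xi$, followed by integration in $\xi$, gives
$$\Big\|w_{1,z'}-\int\phi_{1-t_0}(z-z')\,w_{t_0,z}\,dz\Big\|_1\le Cn^2\int_{t_0}^1\!\!\int\phi_{1-t}(z-z')\,\delta(t,z)\,dz\,dt.\tag{9}$$

Now suppose $\mu_1,\mu_2\ge1/K$, and take $\mathcal E=\{\xi\in\mathcal K\}$. Let $|z|\le c\sqrt n$ with $c$ small. Then $\lambda_1\le2/n$ forces $\sqrt t\,g^\top e_2\le-c\sqrt n$, and $\lambda_2\le2/n$ forces $\sqrt t\,h^\top e_1\ge c\sqrt n$. Lemma A.3 gives $\delta(t,z)\le2e^{-c^2n/2}$. So (9) with $t_0=z'=0$ is exponentially small, uniformly in $\eta$.

It remains to let $\eta\to0$. Test against a continuous $f$ with compact support in $\mathcal K$ and $|f|\le1$. If the unperturbed problem has a regular solution, it is unique and isolated by the proof of Lemma A.1, and the perturbed solutions converge to it. If it has none, then by compactness small perturbations have no solution in $\operatorname{supp}f\cap\{\lambda_1,\lambda_2\ge1/n\}$. The bound therefore holds at $\eta=0$ with the cutoffs in place.

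Removing the cutoffs costs the probability of a regular solution in $\mathcal K$ with $\min(\lambda_1,\lambda_2)<2/n$. This condition is open, so Lemma A.1 and Fatou's lemma bound its probability by $\liminf_{\eta\to0}\delta(t,z)$. ∎

## B Proof of Theorem 4.2

By symmetry, assume $\mu_2\ge1/K$. Choose a smooth probability density $\psi$ supported in $[\varepsilon/2,\varepsilon]$. The Fourier transform of $\phi_1$ has no zeros, so by Wiener's theorem its translates span a dense subspace of $L^1$. Choose $c_k,z_k$ with
$$\Big\|\sum_kc_k\phi_1(\cdot-z_k)-\psi\Big\|_1\le\varepsilon.\tag{10}$$
Taking Fourier transforms gives (4). Below, $o(1)$ refers to $\eta\to0$ followed by $n\to\infty$, with $\varepsilon$ fixed.

**Step 1: the flux is negligible.** Let $\mathcal E$ require $\xi\in\Omega_n$. If $\mu_1<1/(2K)$, let it also require
$$|k_2|^2\le\operatorname{rank}Q-n/(8K^4).\tag{11}$$
In that case the solution in (A2) has $\alpha_1\ge\sqrt n/(2K^2)$ and $|k_2|^2=|g|^2-(\alpha_1-z)^2$. So it satisfies (11) strictly with probability tending to one. By Lemma A.1, each $w_{1,z_k}$ has mass $1-o(1)$.

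Put $t_0=n^{-1/4}$. We claim that $\delta(t,z)$ is smaller than any power of $n$, uniformly on
$$\{t\ge t_0,\ |z|\le n^{1/8}\}\ \cup\ \{0<t\le t_0,\ \varepsilon/2\le z\le\varepsilon\}.$$
The event $\lambda_2\le2/n$ is handled as in Appendix A. So is the event $\lambda_1\le2/n$ when $\mu_1\ge1/(2K)$. In the remaining case, $\lambda_1\le2/n$ implies
$$\sqrt t\,g^\top e_2\le2K/\sqrt n-z.$$
In the second region this gives $g^\top e_2\le-\varepsilon n^{1/8}/4$, and Lemma A.3 applies.

In the first region it gives $g^\top e_2\le2n^{1/4}$. By Lemma A.3 we may then assume $|g^\top e_2|\le2n^{1/4}$. For fixed $\xi$,
$$\Pi_2g=\sqrt t\,k_2+\sqrt{1-t}\,\zeta,$$
where $\zeta$ is standard Gaussian on the range of $\Pi_2$ and independent of $(M,\alpha_1,\alpha_2)$. The weight in (8) does not involve $\zeta$. Under (11), the conditional mean of $|\Pi_2g|^2$ is at most $\operatorname{rank}Q-cn^{3/4}$.

By Gaussian concentration, outside probability $e^{-c'\sqrt n}$ we obtain $|g|^2\le\operatorname{rank}Q-cn^{3/4}/4$. This last event itself has probability at most $e^{-c'\sqrt n}$. The claim follows.

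**Step 2: deconvolution.** Integration by parts in $z$, Lemma A.4 and Step 1 give
$$\Big\|\int\psi(z)(w_{t_0,z}-w_{0,z})\,dz\Big\|_1\le\tfrac12t_0\|\psi''\|_1+o(1)=o(1).$$
Combining this with (9), (10) and $\|\phi_{1-t_0}-\phi_1\|_1\to0$ yields
$$\Big\|\int\psi(z)w_{0,z}\,dz-\sum_kc_kw_{1,z_k}\Big\|_1\le\varepsilon+o(1).\tag{12}$$
Since $\sum_kc_k\ge1-\varepsilon$, it follows that
$$\int\psi(z)\big(1-\|w_{0,z}\|_1\big)\,dz\le2\varepsilon+o(1).\tag{13}$$

**Step 3: continuity at $z=0$.** Take $t=0$ and $0\le z\le2$. Use $(\xi,M)$ as variables, where $M=G+ze_2e_1^\top$. In these variables $\Phi$ does not depend on $z$, and
$$D\Phi=\mathcal J+zn^{-1/2}EJ,\qquad E=\operatorname{diag}\big((q/r)\Pi_1,\,-(r/q)\Pi_2\big).$$
Here $\mathcal J$ is the derivative of $\Phi_{0,0}$ with data matrix $M$.

Let $\mathcal S$ be the set where $\xi\in\Omega_n$, $\mathcal J$ is invertible and $\|J\mathcal J^{-1}\|\le2K$. For large $n$, the regularity condition holds on $\mathcal S$ for all these $z$. By (8), the joint density of $(\xi,M)$ on $\mathcal S$ is
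$$\varrho_z=\text{const}\cdot e^{-|M-ze_2e_1^\top|^2/2}\;p_\eta(\Phi)\,\det\mathcal J\,\det\big(I+zn^{-1/2}EJ\mathcal J^{-1}\big).$$
Each $\varrho_z$ has mass at most one, and
$$|\partial_z^2\log\varrho_z|\le1+16K^4(p+p')/n\le C.$$
Hence $\sqrt{\varrho_0\varrho_{2z}}\ge e^{-Cz^2}\varrho_z$ for $z\le1$.

Write $1-\kappa_z$ for the mass of $\varrho_z$. The last inequality and the mass bounds imply
$$\|\sqrt{\varrho_0}-\sqrt{\varrho_{2z}}\|_2^2+\|\sqrt{\varrho_0\varrho_{2z}}-\varrho_z\|_1\le C(z^2+\kappa_z).$$
By Cauchy–Schwarz, $\|\varrho_0-\varrho_z\|_1\le C(z+\sqrt{\kappa_z})$. The masses outside $\mathcal S$ then obey a bound of the same form, so
$$\|\Lambda^\eta_{0,0}-\Lambda^\eta_{0,z}\|\le C(z+\sqrt{\kappa_z}).\tag{14}$$

On the event in (A1), the derivative $\mathcal J_G$ with data matrix $G$ satisfies $|Jv|\le K|\mathcal J_Gv|$ for all $v$. It is invertible, because $Jv=0$ implies $\mathcal J_Gv=v$. Also, $\mathcal J-\mathcal J_G$ equals a matrix of norm at most $z/\sqrt n$ times $J$. So $\xi\in\Omega_n$ implies $(\xi,M)\in\mathcal S$, and
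$$\kappa_z\le1-\|w_{0,z}\|_1+o(1).$$
Integrate (14) against $\psi$, and use Jensen's inequality, (12) and (13). This gives
$$\Big\|\Lambda^\eta_{0,0}-\sum_kc_k\Lambda^\eta_{1,z_k}\Big\|\le C\sqrt\varepsilon+o(1).$$

**Step 4: removing $\eta$.** Test against a continuous $f$ with compact support in $\Omega_n$ and $|f|\le1$. On the events in (A2), the auxiliary solutions converge by Lemma A.1.

On the event in (A1), a primary solution in $\Omega_n$ is isolated, so Lemma A.1 applies to it too. If no such solution exists, small perturbations have no solution in $\operatorname{supp}f$. The bound therefore holds at $\eta=0$ for the restrictions to $\Omega_n$.

The signed mixture has mass at least $1-\varepsilon-o(1)$ on $\Omega_n$ and variation $o(1)$ outside it. Thus $\Lambda_{0,0}(\Omega_n^c)\le C\sqrt\varepsilon+o(1)$, which completes the proof. ∎

## C Proof of Theorem 4.3 and Theorem 4.4

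At $\omega_*$, let $\kappa_1,\kappa_2\in[0,\infty]$ be the slopes of the graphs of $\partial\rho$ and $\partial\ell^*(y,\cdot)$ at the points (3). Since $q,r>0$, these points almost surely avoid the finitely many exceptional points in (B2). Put $\Theta'=1/(\kappa_1+a)$ and $U'=1/(\kappa_2+b)$. Stein's lemma, applied to the second and third fixed point equations, gives
$$\mathbb EU'=a,\qquad\gamma\,\mathbb E\Theta'=b.\tag{15}$$

**Lemma C.1.** The matrix $H$ is invertible.

*Proof.* Suppose $H\dot\omega=0$, and denote derivatives along $\dot\omega$ by dots. From (3),
$$\dot U=U'(\dot ms+\dot rg-\dot bU),\qquad\dot\Theta=\Theta'(\dot\nu\beta-\dot qh-\dot a\Theta).$$
Write $\langle f,f'\rangle=\gamma\,\mathbb E[ff']$, so that $\langle\beta,\beta\rangle=1$. The linearized equations are
$$\mathbb E[s\dot U]=\dot am+a\dot m-\dot\nu,\qquad\mathbb E[g\dot U]=\dot ar+a\dot r,\qquad\mathbb E[U\dot U]=q\dot q,$$
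$$\langle\beta,\dot\Theta\rangle=\dot m,\qquad\langle h,\dot\Theta\rangle=-\dot bq-b\dot q,\qquad\langle\Theta,\dot\Theta\rangle=m\dot m+r\dot r.$$
Let $v_1=\nu\beta-qh-a\Theta$ and $v_2=ms+rg-bU$. Substitution gives
$$\langle\dot\Theta,\dot v_1\rangle+\mathbb E[\dot U\dot v_2]=-a\big(\langle\dot\Theta,\dot\Theta\rangle-\dot m^2-\dot r^2\big)-b\big(\mathbb E\dot U^2-\dot q^2\big).$$
By monotonicity, the left side is at least $\mu_1\langle\dot\Theta,\dot\Theta\rangle+\mu_2\mathbb E\dot U^2$. The right side is nonpositive by Bessel's inequality, since $\beta$ and $(\Theta-m\beta)/r$ are orthonormal and $\mathbb EU^2=q^2$. Both sides therefore vanish, and
$$\dot\Theta=\dot m\beta+(\dot r/r)(\Theta-m\beta),\qquad\dot U=(\dot q/q)U.$$

Suppose $\mu_2>0$. Then $\dot U=0$ and $\dot q=0$, and the equation for $\langle h,\dot\Theta\rangle$ gives $\dot b=b\dot r/r$. The set $\{U'>0\}$ has positive probability by (15), and on it $\dot ms+\dot rg=\dot bU$. Differentiating in $g$ gives $\dot r=\dot r\,bU'$. Since $bU'<1$, we get $\dot r=0$. Then $\dot b=\dot m=0$, and the first two linearized equations give $\dot a=\dot\nu=0$.

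Suppose $\mu_1>0$. Then $\dot\Theta=0$, so $\dot m=\dot r=0$ and $\dot a=a\dot q/q$. On $\{\Theta'>0\}$ we have $\dot\nu\beta-\dot qh=\dot a\Theta$. Differentiating in $h$ gives $\dot q=\dot q\,a\Theta'$. Since $a\Theta'<1$, we get $\dot q=0$, and then $\dot a=\dot b=\dot\nu=0$. ∎

**The auxiliary problem.** In the setting (2), write the Gaussian vector in the range of $P$ as $Ph$ with $h\sim N(0,I_p)$. Define
$$\Gamma_n(\omega)=S_0+\frac1n\sum_iS_1(s_i,y_i,g_i)+\frac1n\sum_jS_2(\beta_j,h_j).$$
Given a state, set $m=\beta^\top\theta/n$, $a=\lambda_1-\mu_1$, $b=\lambda_2-\mu_2$ and
$$\nu=am-s^\top u/n+q\,h^\top\beta/n.$$
The equation $\Phi_{1,z}=0$ then becomes (3) in every coordinate. The definitions of the six scalars become
$$\Gamma_n(\omega)+z\,d(\omega)/\sqrt n=0.\tag{16}$$
Conversely, every root of (16) with $r,q,a,b>0$ gives a regular solution.

On a fixed ball around $\omega_*$, the summands are Lipschitz in $\omega$. Their Lipschitz constants are at most $C(1+U^2+s^2+g^2)$ and $C(1+\beta^2+h^2)$, with $U$ taken at $\omega_*$, and these are uniformly integrable. Each $S_1$ is almost surely $C^1$ near $\omega_*$. The function $S_2$ is jointly $C^1$ near $(\omega_*,\beta,h)$ for almost every $(\beta,h)$.

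Fix $\epsilon'>0$. By the law of large numbers and dominated convergence, there is a ball around $\omega_*$ on which $\Gamma_n(\omega)-H\omega$ is $\epsilon'$-Lipschitz with probability tending to one. The same holds for $\mathbb E\Gamma_n$. Both functions $\Gamma_n$ and $\mathbb E\Gamma_n$ tend to zero at $\omega_*$, the first in probability.

Lemma C.1 and the contraction principle now give locally unique roots $\omega_n$ of $\mathbb E\Gamma_n$ and $\tilde\omega$ of (16). They satisfy
$$\sqrt n(\tilde\omega-\omega_n)=-H^{-1}\big(\sqrt n\,\Gamma_n(\omega_n)+zd\big)+o_P(1).$$
By (B1), (B3) and the Lindeberg theorem,
$$\sqrt n(\tilde\omega-\omega_n)\xrightarrow{d}N\big(-zH^{-1}d,\ H^{-1}(V+dd^\top)H^{-\top}\big).\tag{17}$$
Local uniqueness of $\tilde\omega$ shows that the corresponding solution is isolated.

**Verification of (A1) and (A2).** Suppose $\mu_2>0$. The other case follows by exchanging the two sides. By (15),
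$$\mathbb P(\kappa_2<\infty)\ge a(b+\mu_2)>ab\ge\gamma\,\mathbb P(\kappa_1=0).$$
So there are $L,c>0$ with $\mathbb P(\kappa_2<L)>\gamma\,\mathbb P(\kappa_1\le1/L)+2c$.

For a state, let $I$ be the set of $i$ at which the graph of $\partial\ell^*$ is locally $C^1$ with slope below $L$. Let $T$ be the set of $j$ at which the graph of $\partial\rho$ is locally $C^1$ with slope above $1/L$. Put
$$\Omega_n=\{\xi\in\mathcal K:\ |I|\ge|T^c|+cn\}.$$
Membership in $I$ or $T$ is an open condition, so $\Omega_n$ is open. Since $\tilde\omega\to\omega_*$ in probability, the law of large numbers gives (A2) at every $z$, with one sufficiently large $K$.

For an $N\times k$ standard Gaussian matrix with $N\ge k$, Halko et al. (2011, Proposition A.3) give
$$\mathbb P(s_{\min}\le\tau)\le\Big(\frac{e\sqrt N\,\tau}{N-k+1}\Big)^{N-k+1}.$$
Let $\bar X=X/\sqrt n$. Take $\tau=c'\sqrt n$ with $c'$ small, and use a union bound over $2^{n+p}$ submatrices. With probability tending to one, $\|\bar X\|\le C$, and every submatrix whose dimensions differ by at least $cn$ has least singular value at least $c'$.

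On this event take $\xi\in\Omega_n$ and a nearby state, and denote differences by $\Delta$. We have
$$\Delta\Phi_{0,0}=(\Delta v_1+\bar X^\top\Delta u,\ \Delta v_2-\bar X\Delta\theta).$$
Taking the inner product with $\Delta x$ gives
$$L^{-1}|\Delta\theta_T|^2+\mu_2|\Delta u|^2\le|\Delta x||\Delta\Phi|.$$
Since $|(\Delta v_2)_I|\le L|\Delta u|$, we also have
$$c'|\Delta\theta_{T^c}|\le|\bar X_{I,T^c}\Delta\theta_{T^c}|\le L|\Delta u|+|\Delta\Phi|+C|\Delta\theta_T|.$$
Thus $|\Delta x|\le C\sqrt{|\Delta x||\Delta\Phi|}+C|\Delta\Phi|$. This gives (A1) after enlarging $K$.

**Conclusion.** Conditionally on the $(s_i,y_i)$, the failure probabilities in (A1) and (A2) tend to zero in probability. Apply Theorem 4.2 along subsequences where they do so almost surely, and then integrate. Its bound therefore holds for the unconditional laws.

Comparing masses and letting $\varepsilon\to0$ shows that the primary problem has a unique saddle point with probability tending to one. Every minimizer of (1) forms a saddle point with $\hat u$, so the minimizer is unique.

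Let $\zeta\in\mathbb R^6$ be supported on its first two coordinates, and put $\tau=-\zeta^\top H^{-1}d$. By (17), the characteristic function at $\zeta$ for the auxiliary problem with shift $z$ tends to
$$e^{i\tau z-\tau^2/2}\exp\big(-\tfrac12\zeta^\top H^{-1}VH^{-\top}\zeta\big).$$
Sum with the weights $c_k$, use (4), and let $\varepsilon\to0$. The characteristic function of $\sqrt n(\hat m-m_n,\hat r-r_n)$ converges to the second factor. Lévy's continuity theorem and the delta method prove Theorem 4.3.

Finally, $\hat h$ is the function $(\nu_n\beta-a_n\theta-v_1)/q_n$ of the primary state. At an auxiliary solution, $v_1=\tilde\nu\beta-\tilde qh-\tilde a\theta$. By (17) and $\max_j|\beta_j|=O(n^{1/6})$, this function is within $O_P(n^{-1/3})$ of $h$ in the maximum norm.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that moving all faces of a rectangle by $\delta$ changes its standard Gaussian measure by at most $C\delta\sqrt{\log p}$. The conclusion of Theorem 4.4 therefore holds for each auxiliary problem. Theorem 4.2 and $|\sum_kc_k-1|\le\varepsilon$ transfer it to the estimator. ∎
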